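\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\title{Robotic Mobility-On-Demand from a Single Sample Day: an Information-Theoretical Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how to size and operate an autonomous mobility-on-demand (MOD) system from the record of a single day. Customers arrive at $N$ stations according to Poisson processes whose rates are unknown and vary arbitrarily in time, and they leave unless served at once. The recorded day and the day of operation are independent and have the same rates. Travel times are deterministic and known, and the operator chooses where the vehicles start. We show that adding $O(N/\varepsilon)$ vehicles to the smallest fleet that serves the record suffices to lose, in expectation, at most a fraction $\varepsilon$ of the demand. This order is optimal even when the rates are known. The policy is explicit, but we do not show it to be efficient. For a fixed fleet of $m\ge 2N$ vehicles, rewards in $[0,1]$, and at least $m$ expected requests, a second policy comes within $O(((N/m)\ln(m/N))^{1/3})$ per request of the expected hindsight optimum. It runs in polynomial time given an optimal schedule for the record. Our lower bound for this problem has order $\sqrt{N/m}$. All constants are independent of the network, the demand, and the length of the day. Both policies rest on a new inequality for steering a random sequence of unknown law, online, into an arbitrary target set.
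\end{abstract}

\section{Introduction}

A city that plans a fleet of self-driving taxis needs to know how many vehicles to deploy and how to dispatch them. Zhang and Pavone \cite{zp} approached both questions by modeling an autonomous mobility-on-demand (MOD) system as a closed Jackson network, rebalanced by ``virtual passengers.'' They estimated that about 8,000 vehicles could replace the taxis of Manhattan. Their theory assumes demand rates that are known and constant. Their case study had neither property: it used one day of taxi records, and fitted 237,600 hourly routing probabilities to 439,950 trips.

Later theory has mostly kept the rates known. For constant rates there are fluid limits \cite{bra}, fleet-sizing formulas with a buffer of order $N/\varepsilon$ for $N$ stations and loss probability $\varepsilon$ \cite{ben}, and approximation guarantees \cite{bfl}, which are now tight for static policies \cite{es}. Chen, Lei, and Jasin \cite{clj} obtain asymptotic guarantees for known time-varying rates. Kanoria and Qian \cite{kq} dispense with knowledge of the rates, but their main guarantee concerns instantaneous trips and is informative only when the rates change slowly. On the empirical side, one can compute the smallest fleet that would have served a recorded day \cite{vaz}, and one can train dispatchers on such hindsight solutions \cite{jun}. A hindsight solution, however, is fitted to individual trips that will not recur.

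Guarantees from a single sample are known for prophet inequalities \cite{akw} and for online resource allocation \cite{gsw,fjw}. There, resources are consumed, and refusing a request never endangers feasibility. In a MOD system a refusal also deprives the destination of a vehicle, and such errors can accumulate through the day.

\emph{Statement of contributions}: We consider Poisson demand with unknown, arbitrarily time-varying rates, one independent sample day, passenger loss, known deterministic travel times, and free initial placement of the vehicles. We obtain four results.

First, we prove a general \emph{editing inequality} (Theorem~\ref{thm:edit}). A simple rule that sees only a sample refuses some arrivals and inserts some sample points, so that its output lands in a prescribed family of sets. The family needs no structure and may depend on the sample. The number of edits is bounded in terms of two entropies.

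Second, we show that any schedule that serves the recorded day can be operated on a new day with $O(N/\varepsilon)$ spare vehicles, at an expected loss of at most a fraction $\varepsilon$ of the demand (Theorem~\ref{thm:fleet}). Knowing the rates would not improve this order (Theorem~\ref{thm:lower}). We know no efficient implementation of this policy.

Third, for a fixed fleet of $m\ge2N$ vehicles, bounded rewards, and at least $m$ expected requests, we give a policy whose regret per request against the hindsight optimum is $O(((N/m)\ln(m/N))^{1/3})$ (Theorem~\ref{thm:regret}). Thus a constant number of vehicles per station suffices for any fixed accuracy, even if the record contains no trip for most origin--destination pairs. Given an optimal schedule for the record, the policy runs in polynomial time. Our lower bound has exponent $1/2$, and we do not close this gap.

Fourth, for fixed routes with a bounded number of segments, we keep the occupancy of every road within a constant of its scheduled value at all times (Theorem~\ref{thm:roads}).

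To our knowledge, no earlier guarantee for MOD systems covers unknown and arbitrarily varying demand uniformly in the network and the horizon.

The editing inequality has two sources. When the distribution is \emph{known}, Marton's coupling \cite{mar} moves an independent sequence into any set of moderate probability with few changes, and this can be done online \cite{emm}. When it is unknown, Smirnov and Vershynin \cite{sv}, following \cite{dfgr}, align two samples online up to polylogarithmic discrepancy. They regard the sample labels as random signs and use a walk that preserves a known measure. We borrow this viewpoint. The new step is to let the rule look ahead in the sample, although this makes its state depend on future labels. Looking ahead removes the dependence on the number of trips and permits exact constraints. We also use the entropy method of Beck and Spencer (see \cite{mat}), and we measure information conditionally on a union of samples, as in \cite{sz}.

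\emph{Organization}: Section~\ref{sec:back} collects standard tools, and Section~\ref{sec:model} gives the model. Section~\ref{sec:edit} proves the editing inequality. Section~\ref{sec:fleet} applies it to fleet sizing and dispatch, and Section~\ref{sec:cong} to congestion. Section~\ref{sec:conc} concludes. The lemmas are proved in the supplemental material.

\section{Background Material}\label{sec:back}

Throughout, $C$ is an absolute constant that may change between occurrences. We write $H$ for Shannon entropy and $\KL$ for relative entropy, with natural logarithms.

Coloring the points of a Poisson process independently yields independent Poisson processes. Conversely, given the union of independent Poisson processes, the points are assigned to them independently, with probabilities proportional to the intensities \cite{kin}.

For probability measures $P,Q$ and a random variable $X$, the variational inequality for relative entropy \cite{blm} reads
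\begin{equation}\label{eq:dv}
\E_Q X\le \KL(Q\|P)+\ln \E_P\, e^{X}.
\end{equation}

The geometric law maximizes entropy on the nonnegative integers for a given mean. Hence an integer random variable $z$ with $\E|z|=a$ has entropy at most
\[
\ln(1+a)+a\ln(1+1/a)+\min\{a,1\}\ln2\le Ca^{3/4}.
\]
If $z=(z_1,\dots,z_\nu)$ is a list of integers whose length is determined by a random element $G$, subadditivity and H\"older's inequality then give
\begin{equation}\label{eq:list}
H(z\mid G)\le C\,(\E\nu)^{1/4}\Big(\E\sum_{i\le\nu}|z_i|\Big)^{3/4}.
\end{equation}

Fix a real function $g$ on a set of size $M$, and let $v$ range over a vector space of functions of dimension at most $n$. The number of distinct sets $\{g>v\}$ is at most $\sum_{i\le n}\binom Mi$ \cite{dud}. For $K\ge1$, the binomial theorem gives
\begin{equation}\label{eq:sauer}
\sum_{i\le n}\binom Mi\le K^n(1+1/K)^M\le K^ne^{M/K}.
\end{equation}
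Finally, let $\sigma_1,\dots,\sigma_M$ be independent fair signs, let $r_i\in[0,1]$, and let $\mathcal A$ be a class of subsets of $\{1,\dots,M\}$. Then \cite{blm}
\begin{equation}\label{eq:max}
\E\max_{A\in\mathcal A}\sum_{i\in A}\sigma_ir_i\le\sqrt{2M\ln|\mathcal A|}.
\end{equation}

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{Model of autonomous MOD system}

There are $N$ stations with unlimited parking, and the day is a bounded time interval. A vehicle that leaves station $i$ for station $j$ at time $s$, with or without a customer, arrives at time $s+T_{ij}(s)$. The functions $T_{ij}>0$ are known and otherwise arbitrary. We allow $i=j$.

A request, or \emph{trip}, $\tau$ consists of an origin, a destination, a start time, and a reward $r_\tau\in[0,1]$. We write $r(Y)$ for the total reward of a set $Y$ of trips. The requests of a day form a Poisson process with an unknown intensity measure $\mu$ of total mass $\Lambda<\infty$. We assume only that no single start time has positive mass, so that start times are almost surely distinct. A request is revealed at its start time, and is either served at once by a vehicle parked at its origin or lost.

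The \emph{record} $S$ and the set $R$ of today's requests are independent copies of this process. A \emph{policy} sees $S$, places the vehicles, and then decides online which requests of $R$ to serve and which empty trips to make. It may randomize, and it may refuse a customer when a vehicle is present.

A \emph{schedule} for a known set of requests consists of initial positions and a feasible finite sequence of customer trips and empty trips for each vehicle. Let $m^*(S)$ be the least number of vehicles in a schedule that serves all of $S$. Let $\OPT_m(S)$ be the largest reward of a schedule with $m$ vehicles. Both are network flow problems once one knows which trips can follow which. For constant travel times, this relation is given by shortest paths.

Two features of the model deserve comment. The rates need not be smooth, so they cannot be estimated pointwise from $S$. Also, the day can be so long that each vehicle makes any number of trips. Uncorrected fluctuations would then exhaust any fixed buffer.

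\subsection{Reduction to counting constraints}

A \emph{stream} is a set of possible trips, each with an event time. It is ordered by event time, with ties broken by start time. A \emph{prefix} is an initial segment in this order. Each station has two streams: the trips that leave it, ordered by departure, and the trips that enter it, ordered by arrival. Since vehicles are interchangeable, only the counts in these $2N$ \emph{station streams} matter.

\begin{lemma}[Substitution]\label{lem:sub}
Suppose that a schedule serves the set $S^*$. Let $W$ be a multiset of trips whose count in every prefix of every station stream differs from that of $S^*$ by at most an integer $b$. With $2b$ additional vehicles at each station, one can carry out all trips of $W$ and all empty trips of the schedule.
\end{lemma}

\subsection{Problem formulation}

We seek policies that do not depend on $\mu$ for two problems.
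\begin{quote}
{\bf Fleet Sizing Problem}: Given $\varepsilon$, lose at most $\varepsilon\Lambda$ customers in expectation, using as few vehicles beyond $m^*(S)$ as possible.
\end{quote}
\begin{quote}
{\bf Dispatch Problem}: Given $m$ vehicles, minimize the \emph{regret}, that is, $\E\,\OPT_m(R)$ minus the expected reward of the policy.
\end{quote}
Since $\E\, m^*(S)=\E\, m^*(R)$, both benchmarks describe an operator who knows all of today's requests in advance.

\section{Online Editing from a Sample}\label{sec:edit}

\subsection{The editing rule}

This section makes no reference to vehicles. Let $U=\{\tau_1,\dots,\tau_M\}$ be a fixed set, listed in order of time. Each element is labeled \emph{recorded} or \emph{live}. An \emph{editor} knows the recorded elements in advance, and learns of a live element only when its time comes. It decides irrevocably, in order, which elements to put in its output. By default it keeps live elements and skips recorded ones. Refusing a live element or inserting a recorded one is an \emph{edit}, and $D$ denotes the number of edits. In a MOD system, these are a lost customer and a virtual passenger, respectively.

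The output must belong to a family $\mathcal F$ of subsets of $U$. The editor can test membership for sets of elements that it knows. For $Y\subseteq\{\tau_1,\dots,\tau_k\}$, define
\[
Z_k(Y)=\mathbb P(Y\cup Y'\in\mathcal F),
\]
where $Y'$ is a uniformly random subset of the \emph{recorded} elements after $\tau_k$. Thus $Z_k(Y)$ depends on the labels only through those after position $k$. Write $Z_0=Z_0(\emptyset)$, and suppose that $Z_0>0$.

Let $Y$ be the output before $\tau_k$, and put
\[
a=Z_k(Y),\qquad b=Z_k(Y\cup\{\tau_k\}),\qquad c=\frac{a+b}2 .
\]
The value $Z_{k-1}(Y)$ equals $a$ if $\tau_k$ is live, and $c$ if it is recorded.
\begin{quote}
{\bf Editing rule}: If $\tau_k$ is live, keep it with probability $\min\{1,b^2/a^2\}$, and otherwise refuse it. If $\tau_k$ is recorded, skip it with probability $\min\{1,a^2/c^2\}$, and otherwise insert it.
\end{quote}
This is a Metropolis acceptance rule for the weight $Z^2$. It uses no information about future live elements.

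The value of $Z$ stays positive. Indeed, a default action leading to zero has probability zero, a refusal leaves $Z$ unchanged, and an insertion occurs only if $b>a$. Since $Z_M$ is the indicator of $\mathcal F$, \emph{the final output always belongs to $\mathcal F$}.

\subsection{The editing inequality}

The reason for squaring $Z$ is that strict convexity leaves room to pay for the edits.

\begin{lemma}[One step]\label{lem:step}
For $a,b,x\ge0$ and $c=(a+b)/2$,
\begin{align*}
2\min\{c^2,a^2\}+(1+x)(a^2-b^2)^+&\le(2+2x^2)\,a^2,\\
\min\{a^2,b^2\}+2(1+x)(c^2-a^2)^+&\le(1+2x^2)\,b^2.
\end{align*}
\end{lemma}

Let $P$ be the law under which the labels are independent and each element is live with probability $1/3$.

\begin{theorem}[Editing inequality]\label{thm:edit}
Let $0<\eta\le1$.
\begin{enumerate}
\item For every fixed family $\mathcal F$,
\[
\E_P\big[Z_0^2\,e^{\eta D}\big]\le e^{4\eta^2M},
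\]
where the integrand is zero when $Z_0=0$.
\item Let the labels have any law $Q$. Let $\mathcal F$ be a random family, chosen before the editor starts, that depends arbitrarily on the labels and has $Z_0>0$ almost surely. Then
\begin{equation}\label{eq:edit}
\begin{split}
\eta\,\E D\le{}& H(\mathcal F)+2\,\E\ln(1/Z_0)\\
&+\KL(Q\|P)+4\eta^2M .
\end{split}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $x=e^\eta-1$, $w_0=(2+2x^2)/3$, and $w_1=(1+2x^2)/3$. Let $Y_k$ be the output and $D_k$ the number of edits after $k$ steps. Let $\sigma_{>k}$ denote the labels after position $k$. We claim that, for every $Y\subseteq\{\tau_1,\dots,\tau_k\}$,
\begin{multline}\label{eq:ind}
\E_P\big[Z_0^2e^{\eta D_k}\mathbf 1\{Y_k=Y\}\,\big|\,\sigma_{>k}\big]\\
\le w_1^{|Y|}w_0^{k-|Y|}Z_k(Y)^2 .
\end{multline}
For $k=0$ this is an equality. Assume it for $k-1$, and fix $\sigma_{>k}$ and $Y\subseteq\{\tau_1,\dots,\tau_{k-1}\}$. This fixes $a$, $b$, and $c$, whatever the label of $\tau_k$. Put $w=w_1^{|Y|}w_0^{k-1-|Y|}$.

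Condition further on the label of $\tau_k$. The hypothesis bounds the weight of the event $Y_{k-1}=Y$ by $wc^2$ if $\tau_k$ is recorded, and by $wa^2$ if it is live. These cases have probabilities $2/3$ and $1/3$, and step $k$ uses a fresh coin. The outcome $Y_k=Y$ arises by a skip or a refusal, so its weight is at most
\[
\tfrac w3\big[2\min\{c^2,a^2\}+e^\eta(a^2-b^2)^+\big].
\]
The outcome $Y_k=Y\cup\{\tau_k\}$ arises by keeping or inserting, so its weight is at most
\[
\tfrac w3\big[\min\{a^2,b^2\}+2e^\eta(c^2-a^2)^+\big].
\]
By Lemma~\ref{lem:step}, these are at most $ww_0a^2$ and $ww_1b^2$. This proves \eqref{eq:ind}.

Now sum \eqref{eq:ind} over $Y$ at $k=M$, and use $Z_M\le1$. The result is at most $(w_0+w_1)^M=(1+4x^2/3)^M$. Since $x\le(e-1)\eta$ and $(e-1)^2<3$, the first claim follows.

For the second claim, apply \eqref{eq:dv} to $X=\eta D+2\ln Z_0$, on the space of labels, families, and coins, with $X=-\infty$ when $Z_0=0$. Under the reference measure, the labels have law $P$, and $\mathcal F$ is independent of them with its actual marginal law. The first claim bounds the logarithmic term by $4\eta^2M$. The relative entropy is $\KL(Q\|P)$ plus the mutual information between $\mathcal F$ and the labels, and the latter is at most $H(\mathcal F)$.
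\end{proof}

The rule does not involve $\eta$, which can therefore be optimized afterwards. If $Q=P$ and the first two terms on the right of \eqref{eq:edit} sum to $h$, then $\E D\le C(\sqrt{Mh}+h)$. This has the same form as Marton's bound for a known distribution.

\section{Fleet Sizing and Dispatch}\label{sec:fleet}

Theorem~\ref{thm:edit} calls for twice as many recorded elements as live ones. We obtain this ratio from a single day by splitting today's requests at random among several editors, which share the record.

\subsection{Optimal number of spare vehicles}

We need a statistic that has low entropy and nearly determines all prefix counts. As $\mu$ is unknown, the counts of a set $Y$ are measured against an independent set $V$.

\begin{lemma}[Sketch]\label{lem:sketch}
Fix finitely many streams, with each trip in at most $\ell$ of them, and a power of two $K\ge2$. There is a map $f(Y,V)$ on pairs of disjoint finite sets of trips, not depending on $\mu$, with the following properties.
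\begin{enumerate}
\item If $f(Y,V)=f(Y',V)$, the counts of $Y$ and $Y'$ in every prefix differ by at most $19K$.
\item If $Y,V$ are independent Poisson processes of intensity $\mu/3$, and $U\supseteq Y$ is a random finite set with mean measure at most $2\mu$, then
\[
H\big(f(Y,V)\mid U,V\big)\le C\ell\Lambda/K^2 .
\]
\end{enumerate}
\end{lemma}

The next two results also tolerate a change in demand. We say that the \emph{drift} is at most $\delta\in[0,1]$ if $R$ has intensity $\varphi\mu$ for an unknown function $\varphi$ with $|\varphi-1|\le\delta$. The basic model has $\delta=0$.

\begin{proposition}[Tracking the record]\label{prop:track}
Fix streams as in Lemma~\ref{lem:sketch}, and let $\varepsilon\in(0,1)$. One can form online a multiset $W$, by refusing requests of $R$ and inserting copies of trips of $S$, whose count in every prefix almost surely differs from that of $S$ by at most $C\sqrt\ell/\varepsilon$. If the drift is at most $\delta$, the expected number of refusals and insertions is at most $(\varepsilon+C\delta)\Lambda$.
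\end{proposition}

\begin{proof}
Color all trips independently and uniformly with three colors. This splits $S$ into $S_1,S_2,S_3$ and $R$ into $R_1,R_2,R_3$; indices are taken modulo 3. Editor $g$ has recorded set $B=S_g\cup S_{g+1}$ and live set $R_g$. Put $U=B\cup R_g$ and $V=S_{g+2}$, and let
\[
\mathcal F=\{Y\subseteq U: f(Y,V)=f(S_g,V)\}.
\]
Since $S_g\in\mathcal F$ and $S_g\subseteq B$, we have $Z_0>0$. Let $W$ be the sum of the three outputs. By Lemma~\ref{lem:sketch}, its prefix counts are within $57K$ of those of $S$.

We apply \eqref{eq:edit} conditionally on $(U,V)$. Put $h=H(f(S_g,V)\mid U,V)$, so that $h\le C\ell\Lambda/K^2$ and $H(\mathcal F\mid U,V)\le h$. Given $(B,R_g,V)$, the set $S_g$ is a uniformly random subset of $B$. Hence $Z_0$ is the conditional probability of the value taken by $f(S_g,V)$, and
\[
\E\ln(1/Z_0)=H\big(f(S_g,V)\mid B,R_g,V\big)\le h .
\]
Given $(U,V)$, each element is independently live with probability $p=\varphi/(2+\varphi)$, and $|p-1/3|\le\delta/3$. Relative entropy is at most the $\chi^2$ divergence, so each label contributes at most $\frac92(p-\frac13)^2\le\delta^2/2$. Therefore
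\[
\eta\,\E D\le3h+(\delta^2/2+4\eta^2)\,\E|U|,
\]
where $\E|U|\le4\Lambda/3$.

Let $K$ be the least power of two above $C_1\sqrt\ell/\varepsilon$, with $C_1\ge2$, and take $\eta=\max\{\sqrt\ell/K,\delta\}\le1$. Then $\E D\le C(\varepsilon/C_1+\delta)\Lambda$. It remains to sum over $g$ and take the absolute constant $C_1$ large.
\end{proof}

\begin{theorem}[Fleet sizing]\label{thm:fleet}
Let $\varepsilon\in(0,1)$. Take any schedule, chosen as a function of $S$, that serves all of $S$ with $m_0$ vehicles; for example, $m_0=m^*(S)$. There is a policy, not depending on $\mu$, that uses at most $m_0+CN/\varepsilon$ vehicles and has the following property. The expected number of lost customers, plus the expected number of empty trips beyond those of the schedule, is at most $\varepsilon\Lambda$. Under drift at most $\delta$, the same policy achieves $(\varepsilon+C\delta)\Lambda$.
\end{theorem}

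\begin{proof}
Apply Proposition~\ref{prop:track} to the station streams, for which $\ell=2$. Serve the requests that are kept, drive the inserted trips empty, and carry out the empty trips of the schedule. By Lemma~\ref{lem:sub}, $C/\varepsilon$ spare vehicles per station make this feasible.
\end{proof}

\subsection{Near-optimal dispatch with a fixed fleet}

If the fleet cannot serve everyone, the policy must also learn whom to admit. The admission rule is fitted to the record, and the term $H(\mathcal F)$ in \eqref{eq:edit} pays for this dependence.

\begin{theorem}[Dispatch]\label{thm:regret}
Let $\kappa=m/N\ge2$. There is a policy with $m$ vehicles, not depending on $\mu$, whose regret is at most
\[
C\Big(\frac{\ln\kappa}{\kappa}\Big)^{1/3}\Lambda
\]
whenever $\Lambda\ge m$. Apart from computing one optimal schedule for $S$, it can be implemented with a number of arithmetic operations polynomial in $m$, $|S|$, and $|R|$.
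\end{theorem}

\begin{proof}
Put $K=\lceil\kappa^{2/3}(\ln\kappa)^{1/3}\rceil$ and $\eta=\sqrt{\ln(eK)/K}\le1$. Regret never exceeds $\Lambda$, so we may assume that $\kappa$ is large enough for $2NK\le m$. For a finite set $U$, write $n(U)=2N+2|U|/K$. For each $U\subseteq S\cup R$ used below,
\begin{equation}\label{eq:n}
\E\, n(U)\le 2N+4\Lambda/K\le5\Lambda/K .
\end{equation}
Attach to every trip an independent uniform mark $\xi_\tau\in[0,1]$, regarded from now on as part of the trip. Set $\tilde r_\tau=r_\tau+\xi_\tau/K$.

\emph{Step 1: the admission rule.} Compute an optimal schedule for $S$ with $m-2NK$ vehicles, and let $S^*$ be the set that it serves. Dropping the least productive vehicles from an optimal schedule with $m$ vehicles shows that
\[
r(S^*)\ge(1-2K/\kappa)\,\OPT_m(S).
\]
Cut each station stream just after every $K$th trip of $S$. This gives at most $n(S)$ intervals, called \emph{cells}, each containing at most $K$ trips of $S$. Every trip $\tau$ has a departure cell $d(\tau)$ and an arrival cell $d'(\tau)$. Trips are thus edges of a bipartite multigraph on the cells.

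Among the subsets of $S$ with the same cell counts as $S^*$, let $S'$ maximize $\tilde r$. This is a capacitated transportation problem, whose linear relaxation is integral. By complementary slackness there are prices $\alpha$ on the cells such that $S'$ contains every trip of $S$ in
\[
A=\{\tau:\tilde r_\tau>\alpha_{d(\tau)}+\alpha_{d'(\tau)}\},
\]
and every trip of $S'\setminus A$ satisfies this relation with equality. A cycle of such trips would make an alternating sum of the $\tilde r_\tau$ vanish, which has probability zero. So $|S'\setminus A|\le n(S)$. Also $r(S')\ge r(S^*)-|S|/K$. Since $S$ and $R$ have the same law,
\begin{equation}\label{eq:plan}
\E\, r(S\cap A)\ge\E\,\OPT_m(R)-\frac{2K\Lambda}{\kappa}-\frac{6\Lambda}K .
\end{equation}

\emph{Step 2: the policy.} Split $S$ into $S_1,S_2$ and $R$ into $R_1,R_2$ by fresh fair coins. Editor $g$ has recorded set $S$ and live set $R_g$. Its family $\mathcal F_g$ consists of the sets $Y\subseteq S\cup R_g$ for which $Y\cap A$ has the same cell counts as $S_g\cap A$. It contains $S_g$, so $Z_0>0$.

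The policy carries out those trips in the two outputs that lie in $A$, driving the inserted ones empty. It also drives the trips of $S'\setminus A$ empty, and makes the empty trips of the schedule. Leaving out the last kind, its trips have exactly the cell counts of $S'$, and hence of $S^*$. A prefix consists of whole cells and part of at most one more, so the prefix counts are within $K$ of those of $S^*$. By Lemma~\ref{lem:sub}, $m$ vehicles suffice. If editor $g$ makes $D^{(g)}$ edits, the reward is at least
\begin{equation}\label{eq:reward}
r(R\cap A)-D^{(1)}-D^{(2)}.
\end{equation}

\emph{Step 3: counting the possible rules.} Fix a finite set $U$, put $n=n(U)$, and let $S$ range over the subsets of $U$. At most $n$ cuts are chosen from $2|U|$ positions. By \eqref{eq:sauer}, there are at most $(eK)^n$ systems of cells. Given the cells, the functions $\alpha_{d(\tau)}+\alpha_{d'(\tau)}$ form a space of dimension at most $n$. So there are at most $(eK)^n$ possibilities for $A\cap U$. Finally, there are at most $(K+1)^n\le(eK)^n$ vectors of cell counts.

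\emph{Step 4: the reward.} Condition on $U=S\cup R$. Membership in $S$ is then decided by fair coins, and $A\cap U$ lies in a fixed class of at most $(eK)^{2n(U)}$ sets. By \eqref{eq:max}, the Cauchy--Schwarz inequality, and \eqref{eq:n},
\begin{equation}\label{eq:gen}
\E\big[r(S\cap A)-r(R\cap A)\big]\le7\eta\Lambda .
\end{equation}
Next condition on $U=S\cup R_g$, so that the labels have law $P$. Step 3 bounds the entropy of $\mathcal F_g$ by $3n(U)\ln(eK)$. Given $S$, the set $S_g$ is a uniformly random subset of $S$. So the conditional mean of $\ln(1/Z_0)$ is the entropy of a vector of cell counts, which is at most $n(U)\ln(eK)$. Now \eqref{eq:edit}, \eqref{eq:n}, and $\E|U|=3\Lambda/2$ give
\[
\eta\,\E D^{(g)}\le25\eta^2\Lambda+6\eta^2\Lambda .
\]
Together with \eqref{eq:plan}--\eqref{eq:gen}, this bounds the regret by $(2K/\kappa+6/K+69\eta)\Lambda$, which has the stated order.

\emph{Step 5: computation.} Trips outside $A$ do not affect $Z$. Up to a known power of two, each value of $Z$ is the number of subgraphs with prescribed degrees in the bipartite multigraph of the remaining trips of $S\cap A$. Replace each edge by a path of length three whose inner vertices have prescribed degree one. This preserves the count and makes the graph simple. Jerrum, Sinclair, and Vigoda \cite{jsv} give a fully polynomial randomized approximation scheme for counting the subgraphs of a bipartite graph with prescribed degrees.

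At step $k$ of an editor, use this scheme with enough accuracy that the probability of each decision changes by at most $1/(4\kappa k^2)$. Given the data, the exact and approximate runs can be coupled to agree with probability at least $1-1/\kappa$. The approximate policy omits any trip for which it has no vehicle. Its additional regret is at most $\Lambda/\kappa$.
\end{proof}

With unit rewards, Theorem~\ref{thm:regret} concerns the fraction of customers served, which is the demand-weighted form of the availability studied in \cite{zp}.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
The following hold even for policies that know $\mu$.
\begin{enumerate}
\item For every $N$ and $0<\varepsilon\le1/6$, there is an instance on which any policy with expected loss at most $\varepsilon\Lambda$ has expected fleet size at least $\E\,m^*(S)+N/(42\varepsilon)$.
\item If $N\ge4$ divides $m$, there is an instance with unit rewards and $\Lambda=m$ on which every policy has regret at least $\frac1{10}\Lambda\sqrt{N/m}$.
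\end{enumerate}
\end{theorem}

\begin{proof}
Let requests arrive at each station at an integer rate $\lambda\ge1$ during the day $[0,1]$, and let all travel times be 2. Then $m^*(S)=|S|$ has mean $N\lambda$. For a Poisson variable $X$ of mean $\lambda$, put $g(y)=\E(X-y)^+$. This function is convex, nonincreasing, and 1-Lipschitz. By Stirling's bound,
\[
g(\lambda)=e^{-\lambda}\lambda^{\lambda+1}/\lambda!\ge\sqrt\lambda/e .
\]
Only vehicles placed at a station initially can serve it, and the placement is independent of $R$. By Jensen's inequality, an expected fleet of at most $N(\lambda+b)$, with $b\ge0$, loses at least $N(\sqrt\lambda/e-b)$ customers in expectation.

For the first claim, take $\lambda=\lfloor(2e\varepsilon)^{-2}\rfloor\ge\frac12(2e\varepsilon)^{-2}$. A loss of at most $\varepsilon N\lambda$ forces
\[
b\ge\sqrt\lambda/e-\varepsilon\lambda\ge\sqrt\lambda/(2e)\ge1/(42\varepsilon).
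\]
For the second, take $\lambda=m/N$ and $b=0$. The hindsight optimum is $\min\{|R|,m\}$, whose mean is at least $m-\sqrt m/2$. The regret is therefore at least $\sqrt{Nm}\,(1/e-1/4)\ge\sqrt{Nm}/10$.
\end{proof}

\section{Congestion Effects}\label{sec:cong}

Zhang and Pavone \cite{zp} asked how rebalancing affects congestion, and Rossi et al.\ \cite{ros} studied routing and rebalancing under road capacities in a flow model. We show that a schedule for the record that respects road capacities with a fixed margin still respects them on a new day.

Suppose that the origin, destination, and start time of a trip determine its route, together with the times at which it enters and leaves each road segment. Suppose also that a route uses at most $q$ segments of a finite road network, each at most once.

\begin{theorem}\label{thm:roads}
In this setting, Theorem~\ref{thm:fleet} holds with $CN\sqrt{q+1}/\varepsilon$ spare vehicles and the following further guarantee. Almost surely, on every segment and at every time, the number of vehicles differs from its value in the schedule by at most $C\sqrt{q+1}/\varepsilon$.
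\end{theorem}

\begin{proof}
Add an entry stream and an exit stream for each segment, and apply Proposition~\ref{prop:track} with $\ell=2q+2$. Feasibility follows from Lemma~\ref{lem:sub} as before. The empty trips of the schedule are unchanged. For the other trips, the occupancy of a segment is the difference of two prefix counts, each within $C\sqrt\ell/\varepsilon$ of its value for $S$.
\end{proof}

The margin does not grow with the traffic volume, the size of the road network, or the length of the day.

\section{Conclusions}\label{sec:conc}

For Poisson demand and known deterministic travel times, one recorded day suffices to size an autonomous MOD fleet with the optimal order of spare vehicles. It also suffices to dispatch a fixed fleet with regret per request that vanishes as the number of vehicles per station grows, provided that expected demand is at least the fleet size. Neither policy estimates a demand rate.

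Several questions remain. First, the worst-case regret per request lies between order $\kappa^{-1/2}$ and order $(\ln\kappa/\kappa)^{1/3}$. Second, the policies of Theorems~\ref{thm:fleet} and~\ref{thm:roads} require counts that we do not know how to approximate efficiently. Third, our constants are too large to give useful numerical guarantees at the scale of Manhattan, and we have not simulated the policies. Finally, the analysis does not cover travel times that are revealed only after departure, or customers who are willing to wait.

\section*{Supplemental Material}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Travel times are positive. A finite collection of trips is therefore feasible exactly when, at every station and time $t$, the initial stock plus the arrivals up to $t$ minus the departures up to $t$ is nonnegative. Replacing $S^*$ by $W$ lowers this quantity by at most $2b$.
\end{proof}

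\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $d=|a-b|$, so that $2c^2=a^2+b^2-d^2/2$. We use the inequality $2yd-d^2/2\le2y^2$, valid for all real $y$.

If $a\ge b$, the second left-hand side equals $b^2$. The first equals
\begin{align*}
2a^2-d^2/2+x(a^2-b^2)&\le2a^2-d^2/2+2xad\\
&\le(2+2x^2)a^2 .
\end{align*}
If $a<b$, the first left-hand side equals $2a^2$. Since $2(c^2-a^2)=d(c+a)\le2bd$, the second equals
\begin{align*}
b^2-d^2/2+2x(c^2-a^2)&\le b^2-d^2/2+2xbd\\
&\le(1+2x^2)b^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
We define $f$ for one stream, and concatenate the results over all streams. Restrict all sets to this stream, and let $\Lambda'$ be its $\mu$-mass. The $J$ points of $V$ divide the stream into $J+1$ \emph{gaps}. For $1\le j\le J$, let $X_j$ be the number of points of $Y$ before the $j$th point of $V$, minus $j$. Put $X_0=0$. For $L\in\{1,2,4,\dots,K^2/2\}$, put
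\[
\Delta_L=K(L/K^2)^{1/12}.
\]
The sketch has three parts:
\begin{enumerate}
\item[(a)] the integers $\lfloor X_j/K\rfloor$, for the positive multiples $j\le J$ of $K^2$;
\item[(b)] for each $L$, the nearest integers to $(X_j-X_{j-L})/\Delta_L$, for the positive multiples $j\le J$ of $L$;
\item[(c)] the set of points of $Y$ lying in gaps that contain more than $K$ points of $Y$.
\end{enumerate}

We first prove the accuracy claim. By the binary expansion of $j$, the number $X_j$ is its value at a multiple of $K^2$ plus at most one increment from (b) for each $L$. Thus, for two sets with the same sketch, the values of $X_j$ differ by at most
\[
K+\sum_L\Delta_L\le K+\frac K{2^{1/12}-1}\le18K .
\]
A prefix that contains exactly $j$ points of $V$ has count $X_j+j$, plus a contribution from the following gap. By (c), either the two sets agree in that gap, or both have at most $K$ points there. The prefix counts therefore differ by at most $19K$.

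We now bound the entropy. Let $n=|Y\cup V|$, so that $\E n\le\Lambda'$. Read the points of $Y\cup V$ in order, noting to which set each belongs. The result can be realized as the first $n$ terms of an infinite sequence of fair coins that is independent of $n$. This sequence extends $X_j$ to all $j$, as a random walk whose steps are centered geometric variables. In particular,
\[
\E(X_j-X_{j-L})^4\le CL^2 .
\]
We apply \eqref{eq:list} to each part, with $G=(U,V)$.

For (b), fix $L$. The list has length $\lfloor J/L\rfloor\le n/L$. The nearest integer to a real number $y$ has absolute value at most $16y^4$. In the infinite sequence, each entry thus has expected absolute value at most
\[
CL^2/\Delta_L^4=C(L/K^2)^{5/3}.
\]
Since $n$ is independent of the coins, the absolute values of the first $\lfloor n/L\rfloor$ entries have expected sum at most $C(\Lambda'/L)(L/K^2)^{5/3}$. The entropy at scale $L$ is therefore at most
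\[
C\,\frac{\Lambda'}L\Big(\frac L{K^2}\Big)^{5/4}=C\,\frac{\Lambda'}{K^2}\Big(\frac L{K^2}\Big)^{1/4}.
\]
The sum over $L$ is at most $C\Lambda'/K^2$.

For (a), pass to successive differences. There are at most $n/K^2$ of them. Each is bounded in absolute value by $1+|X_j-X_{j-K^2}|/K$, which has mean at most $C$ in the infinite sequence. The same argument gives entropy at most $C\Lambda'/K^2$.

For (c), use one indicator for each point of $U$ in the stream. The expected length of this list is at most $2\Lambda'$. A given coin lies in a run of more than $K$ points of $Y$ with probability at most $(K+1)2^{-K-1}$. So the indicators have expected sum at most $\Lambda'(K+1)2^{-K-1}$, and their entropy is at most $C\Lambda'/K^2$.

The masses $\Lambda'$ of the streams sum to at most $\ell\Lambda$. Subadditivity of entropy completes the proof.
\end{proof}

\end{document}
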